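# Is Stochastic Gradient Langevin Dynamics as Private as Posterior Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from a Bayesian posterior is often differentially private, yet Heller and Fetaya showed that Stochastic Gradient Langevin Dynamics (SGLD) can leak without bound on its way to a private posterior. We prove a general positive counterpart. Suppose that one SGLD step is private, and that the posterior stays private when the prior is multiplied by any Gaussian. Then, for smooth log-concave models, the $T$-th iterate is as private as these two mechanisms, up to factors polylogarithmic in $T$ and $1/\delta$. This holds for minibatch SGLD with a constant step size, in any dimension, from any initialization, and without a mixing assumption. For non-convex models, the same price is paid once per window of steps, whose length is set by the most negative curvature. We also show that a logarithmic factor is unavoidable.

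## I. Introduction

Differential privacy (DP) limits what a trained model can reveal about one training record. Bayesian learning is an attractive way to obtain it, because posterior sampling is already random. One posterior sample is private if the log-likelihood is bounded [3], [4]. It is also private if the log-likelihood is concave and Lipschitz and the prior is strongly log-concave, with both conditions measured in any norm [5]–[7].

In practice the posterior is approximated by a Markov chain such as SGLD [2]. Its early iterates can be analysed by composition, and its late iterates inherit the guarantee of the posterior once the chain has mixed [3]. Heller and Fetaya [1] asked what happens in the interim region. They constructed a linear regression problem whose posterior is as private as desired, while some SGLD iterate is as non-private as desired.

Their construction leaves open which privacy guarantees for posteriors do carry over to SGLD. Its posterior is private for a fragile reason: the guarantee disappears if the prior is made narrower. The guarantees listed above survive such a change. We show that, for log-concave models, this robustness is enough.

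**Our Contributions:**

- For smooth log-concave models, we bound the privacy loss of every SGLD iterate by that of the first step plus that of the posterior under Gaussian modifications of the prior, up to logarithmic factors. Approximate DP of these posteriors suffices, and so does closeness in total variation.
- We extend the bound to smooth non-convex models. If the curvature is at least $-\lambda$ and the step size is $\eta$, then $T$ steps cost about $1+\eta\lambda T$ posterior samples.
- We show that a factor $\sqrt{\log T}$ is necessary, even for log-concave models.

Thus a privacy proof for the posterior can be reused for a chain that is far from convergence.

## II. Related Work

The privacy of exact posterior sampling is studied in [3]–[8]. References [3], [9], [10] transfer it to a Markov chain through a bound on the distance to the target, so their guarantees apply after mixing. Reference [11] obtains an anytime guarantee by composing until the mixing time.

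The closest results on intermediate iterates belong to privacy amplification by iteration [12]. Let $G$ be the Euclidean sensitivity of the gradient of the log-likelihood. In our normalization, the known Rényi bounds are proportional to $G^2/\alpha$ for $\alpha$-strongly convex potentials [13]–[15]. They are proportional to $G\cdot\mathrm{diam}(\Theta)$ for convex potentials on a bounded set $\Theta$ [16]. References [10], [17]–[19] relax convexity or smoothness, again under Euclidean bounds on gradients.

These Euclidean quantities can be arbitrarily larger than the privacy loss of the posterior. Our bound contains no diameter and needs no strong convexity. The sensitivity $G$ enters only through the cost of a single step, which vanishes with the step size.

Reference [20] proves pure DP along a different, continuous-time sampling flow, assuming a bounded initial log-density ratio.

Our proof combines several known tools. Gradient estimates by reflection coupling go back to [21], [22]. The doubling recursion in Lemma IV.7 is modelled on the variance bound of Peligrad and Utev [23]. Lemma IV.8 uses a restart argument in the style of Khas'minskii [24], and Lemma IV.9 uses a discrete Bismut–Elworthy–Li formula [25]. The new step is to show that the sensitivity of the trajectory to one record grows only through the derivative of that record's own loss. The noise of the chain then averages this derivative out.

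## III. Background

### A. Differential Privacy

Datasets $D,\hat D$ of size $n$ are *neighbours* if they differ in one record.

**Definition III.1.** Let $P,Q$ be the output distributions of an algorithm on a pair of neighbours. The algorithm is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon Q(E)+\delta$ for all such pairs and all events $E$. For $\nu>1$, it is $(\nu,\epsilon)$-Rényi DP (RDP) if, for all such pairs,

$$\mathrm D_\nu(P\|Q)=\frac1{\nu-1}\ln \mathbb E_P\big[(dP/dQ)^{\nu-1}\big]\le\epsilon .$$

An $(\epsilon,\delta)$-DP algorithm satisfies $\mathrm{TV}(P,Q)\le\epsilon+\delta$.

**Proposition III.2** ([26]). *At a fixed order, RDP parameters add under adaptive composition. Moreover, $(\nu,\epsilon)$-RDP implies $(\epsilon+\frac{\ln(1/\delta)}{\nu-1},\delta)$-DP.*

An algorithm is $\gamma$-Gaussian DP (GDP) if $P$ and $Q$ are always at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\gamma,1)$ [27]. We need the next result only for the lower bound.

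**Proposition III.3** ([6]). *If $F,\hat F$ are $\alpha$-strongly convex on $\mathbb R^d$ and $\hat F-F$ is $G$-Lipschitz, then the distributions proportional to $e^{-F}$ and $e^{-\hat F}$ satisfy $(G/\sqrt\alpha)$-GDP.*

### B. Stochastic Gradient Langevin Dynamics

Let $\Theta\subseteq\mathbb R^d$ be closed and convex with non-empty interior, possibly all of $\mathbb R^d$. Let $\Pi$ be the Euclidean projection onto $\Theta$. A model consists of a prior $p(\theta)$, which may be improper, and a loss $\ell(\theta,z)$, typically a tempered negative log-likelihood. For $D=\{z_i\}_{i=1}^n$ and a batch $B$ of $b$ indices, put

$$U_D=-\ln p+\sum_{i=1}^n\ell(\cdot,z_i),\qquad U_{D,B}=-\ln p+\frac nb\sum_{i\in B}\ell(\cdot,z_i).$$

The posterior is proportional to $e^{-U_D}$ on $\Theta$. SGLD starts from a data-independent $\theta_0\in\Theta$ and iterates

$$\theta_{k+1}=\Pi\Big(\theta_k-\frac\eta2\nabla U_{D,B_k}(\theta_k)+\sqrt\eta\,\xi_k\Big).\tag{1}$$

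The batches $B_k$ are uniform subsets of size $b$, the noises are $\xi_k\sim\mathcal N(0,I)$, and all of them are independent. Gradients are not clipped.

For neighbours we write $f=U_{\hat D}-U_D$. This is the difference between the losses of the two records in which they differ.

## IV. Theoretical Results

Our aim is to charge a whole window of $K$ steps the price of one posterior sample. The admissible values of $K$ depend on the curvature.

**Assumption IV.1.** $K$ is a power of two. Every $U_{D,B}$ is $C^2$ near $\Theta$ and satisfies, on $\Theta$,

$$-\frac1{4\eta K}I\preceq\nabla^2U_{D,B}\preceq\frac2\eta I .$$

The upper bound is the usual restriction on the step size. The lower bound holds for every $K$ when the loss is convex and the prior is log-concave.

A *local posterior* is the posterior obtained after multiplying the prior by a Gaussian:

$$\pi_D^{m,\Sigma}(\theta)\propto \mathbf 1_\Theta(\theta)\,e^{-U_D(\theta)}\,\mathcal N(\theta;m,\Sigma),\qquad m\in\mathbb R^d,\quad 0\prec\Sigma\preceq\eta KI .$$

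We measure the privacy of posterior sampling and of a single step by

$$\tau=\sup_{D,\hat D,m,\Sigma}\mathrm{TV}\big(\pi_D^{m,\Sigma},\pi_{\hat D}^{m,\Sigma}\big),\qquad g=\frac{\sqrt\eta\,n}{2b}\sup_{D,\hat D}\ \sup_{\Theta}\|\nabla f\|,\tag{2}$$

where $D,\hat D$ range over neighbours. If all local posteriors are $(\epsilon,\delta)$-DP, then $\tau\le\epsilon+\delta$. The number $g$ is the GDP parameter of one step before projection, for the worst starting point and batch. Throughout, $N=\log_2(2K)$.

**Theorem IV.2.** *There is a universal constant $C$ with the following property. Under Assumption IV.1, let*

$$\mu=C\,(\tau N+g)\,N^{3/2}.$$

*For every $T\ge1$ and every order $1<\nu\le1/\mu$:*

1. *Releasing $\theta_T$, together with the earlier iterates $\theta_K,\theta_{2K},\dots$, is $(\nu,\lceil T/K\rceil\,\nu\mu^2)$-RDP.*
2. *If also $\nabla^2U_{D,B}\succeq\frac2{\eta K}I$, then releasing $\theta_T$ alone is $(\nu,\nu\mu^2)$-RDP.*

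To convert part 1, let $W=\lceil T/K\rceil$ and suppose $\mu\le1/2$. Proposition III.2 with $\nu-1=\mu^{-1}\min\{\sqrt{\ln(1/\delta')/W},\,1/2\}$ gives $(\epsilon',\delta')$-DP with

$$\epsilon'=W\mu^2+2\mu\sqrt{W\ln(1/\delta')}+2\mu\ln(1/\delta').$$

For a log-concave model we may take $T\le K<2T$, so that $W=1$. If the local posteriors are $(\epsilon,\delta)$-DP and $\mu\le 1/2$, then for every $\delta'\le1/2$ the iterate $\theta_T$ is $(\epsilon',\delta')$-DP with

$$\epsilon'=O\Big((\epsilon+\delta+g)\,\log^{5/2}(2T)\,\ln(1/\delta')\Big).\tag{3}$$

The counterexample of [1] is consistent with this bound. There the true slope $c$ is much larger than $n$, and the prior has constant precision. Multiply that prior by a centred Gaussian whose precision equals that of the likelihood, which is of order $n$. The two posterior means then differ by order $c/n$, while the standard deviations are of order $n^{-1/2}$. Hence $\tau$ is close to one.

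The proof has two parts. Subsection IV-A turns posterior privacy into a bound on the variation of $f$. Subsection IV-B turns that bound into privacy for SGLD. Complete proofs are in Appendix A.

### A. Posterior Sampling Privacy

Define

$$\Gamma_D(\theta,\theta')=\langle\nabla U_D(\theta)-\nabla U_D(\theta'),\theta-\theta'\rangle+\frac{\|\theta-\theta'\|^2}{\eta K}.$$

By Assumption IV.1, $\Gamma_D(\theta,\theta')\ge\frac{3}{4\eta K}\|\theta-\theta'\|^2$. Informally, $\Gamma_D\le1$ means that some local posterior spreads over the whole segment from $\theta$ to $\theta'$.

**Definition IV.3.** The *local oscillation* $\kappa$ is the supremum of $|f(\theta)-f(\theta')|$ over all neighbours and all $\theta,\theta'\in\operatorname{int}\Theta$ with $\min\{\Gamma_D(\theta,\theta'),\Gamma_{\hat D}(\theta,\theta')\}\le1$.

**Lemma IV.4.** *If $\tau\le1/50$, then $\kappa\le300\,\tau N+4g$.*

To prove this, we concentrate the Gaussian factor on a piece of the segment. Privacy forces $f$ to be nearly constant on most of that piece. We then halve the piece repeatedly towards each endpoint.

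### B. Stochastic Gradient Langevin Dynamics Privacy

The second part is useful on its own, since $\kappa$ is often easy to bound directly.

**Theorem IV.5.** *Both conclusions of Theorem IV.2 hold with $\mu=2500\,(g+10\kappa)N^{3/2}$.*

Rescaling $\theta$ by $\sqrt\eta$ leaves $g$, $\tau$ and $\kappa$ unchanged, so we take $\eta=1$. We may assume $0<g<\infty$. Fix a pair of neighbours, and for $s\in[0,1]$ let

$$U^s_B=(1-s)U_{D,B}+sU_{\hat D,B}.$$

We follow the iterate before projection:

$$x_{k+1}=\Phi_k(\Pi x_k)+\xi_k,\qquad \Phi_k(\theta)=\theta-\tfrac12\nabla U^s_{B_k}(\theta).\tag{4}$$

In the four lemmas below, $\Pi$ is any $C^1$, 1-Lipschitz map from $\mathbb R^d$ into $\operatorname{int}\Theta$. The true projection is recovered as a limit. Write $\bar f=f\circ\Pi$.

Let $A_k$ and $d_k$ be the partial derivatives of step $k$ with respect to $x_k$ and $s$:

$$A_k=\big(I-\tfrac12\nabla^2U^s_{B_k}(\Pi x_k)\big)\Pi'(x_k),\qquad d_k=-\tfrac12w_k\nabla f(\Pi x_k).$$

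Here $w_k=n/b$ if $B_k$ contains the differing record, and $w_k=0$ otherwise. Thus $\mathbb Ew_k=1$ and $\|d_k\|\le g$. For $i\le k$, put

$$J_{i,k}=A_{k-1}\cdots A_i,\qquad v_{i,k}=\sum_{j=i}^{k-1}J_{j+1,k}\,d_j ,$$

with $J_{k,k}=I$. Then $v_{0,k}=\partial x_k/\partial s$ is the sensitivity of the trajectory to the record. Finally, let

$$\Lambda=2g+20\kappa,\qquad M=2N\Lambda .$$

All the estimates below are uniform in $s$ and in the starting point. The first says that the expected accumulated loss difference depends only weakly on where the chain starts.

**Lemma IV.6.** *Let $u_m(x)=\mathbb E\big[\sum_{k<m}\bar f(x_k)\mid x_0=x\big]$. For $m\le K$, we have $\|\nabla u_m\|\le\Lambda\sqrt m$.*

The next lemma is the central step. The triangle inequality bounds $\|v_{0,m}\|$ only by order $gm$, whereas the noise available to hide it has size $\sqrt m$.

**Lemma IV.7.** *For $m\le K$ and every stopping time $\sigma\le m$, we have $\mathbb E\|v_{0,\sigma}\|^2\le M^2m$.*

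The growth of $\|v_{0,k}\|^2$ is driven by $\langle v_{0,k},\nabla\bar f(x_k)\rangle$. If we cut a time interval in half, the interaction between the halves is a directional derivative of $u_m$. Lemma IV.6 controls it, so each doubling of the interval adds only $O(\Lambda)$ to the normalized size of $v$.

The estimate holds from every starting point, so restarting it gives Gaussian tails. We call the setting of Theorem IV.2(2) the *contractive case*.

**Lemma IV.8.** *For $1\le m\le K$, and for all $m\ge1$ in the contractive case,*

$$\mathbb E\exp\Big(\frac{\|v_{0,m}\|^2}{512\,M^2\min\{m,K\}}\Big)\le3 .$$

We then hide the sensitivity created about $2^j$ steps before the end in the noise of the following $2^{j-1}$ steps.

**Lemma IV.9.** *Let $T\le K$, or let $T$ be arbitrary in the contractive case. Let $\varphi:\mathbb R^d\to(0,1]$ be $C^1$ with bounded gradient, and put $h(s)=\mathbb E\varphi(x_T)$. With $a=52M\sqrt N$,*

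$$|h'(s)|\le a\,h(s)\ln\frac2{h(s)} .$$

Integrating in $s$ shows that the privacy loss has exponential tails at scale $a$, which gives Theorem IV.5.

### C. Lower Bounds

Both parameters in (2) are needed. For full batches and $\Theta=\mathbb R^d$, the first step has GDP parameter exactly $g$. In the same setting, each local posterior is smooth and strongly log-concave. It is therefore a limit of SGLD runs under the modified prior, with smaller steps and longer horizons [28]. No guarantee covering all these runs can have total variation below $\tau$.

The factor $T/K$ is also needed. Take $\eta=n=b=d=1$, $U_D=0$ and $f(\theta)=2g\theta$. Then $\tau\le g\sqrt K$, and from a fixed starting point the Rényi divergence at step $T$ is $\nu g^2T/2\ge\nu\tau^2T/(2K)$.

Finally, the logarithmic factor in (3) cannot be removed.

**Theorem IV.10.** *Let $\gamma\in(0,1]$, let $L\ge1$ be an integer, and let $T=2^L-1$. There is a log-concave model satisfying Assumption IV.1 for every $K$ such that:*

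- *$g\le\gamma$, and the posterior is $\gamma$-GDP under every Gaussian factor;*
- *for some starting point, $\theta_T$ is not $(\gamma\sqrt L/11)$-GDP.*

The construction, given in Appendix B, uses one coordinate as a clock. The clock directs the influence of the record to a different coordinate at each of $L$ time scales.

## V. Applications and Limitations

**Bounded losses.** If the loss takes values in an interval of length $\beta$, then $\kappa\le2\beta$. For convex losses and a log-concave prior, every SGLD iterate therefore has the privacy of one posterior sample in [3], up to logarithms, once $\eta$ is small enough that $g\le\beta$.

An example is logistic regression tempered by $\beta$, with $|\langle\theta,x\rangle|\le1$ on $\Theta$. When the features have very different scales, the quantity $G\cdot\mathrm{diam}(\Theta)$ of [16] is arbitrarily larger than $\beta$.

Only differences of losses need to be bounded. For the location model $\ell(\theta,z)=\beta\sqrt{1+\|\theta-z\|^2}$ with $\|z\|\le1$ and a flat prior on $\mathbb R^d$, we get $\kappa\le4\beta$. This model has neither a bounded domain nor strong convexity.

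**Arbitrary norms.** Suppose every $U_D$ is $\alpha$-strongly convex, and every $f$ is $G_*$-Lipschitz, with respect to some norm. Then $\kappa\le G_*/\sqrt\alpha$. So ordinary Euclidean SGLD on convex losses matches the posterior guarantee of [7] at every iterate, up to logarithms and the term $g$. The algorithm does not need to know the norm.

**Neural networks.** Consider a network with smooth activations and a smooth loss, with parameters and records in compact sets. Suppose $\nabla^2U_{D,B}\succeq-\lambda I$ with $\lambda>0$. For small $\eta$, take $K$ to be the largest power of two not exceeding $1/(4\eta\lambda)$. Theorem IV.5 gives a Rényi bound of order

$$\nu\,(\kappa+g)^2\,(1+\eta\lambda T)\,N^3 .$$

Step-by-step composition gives order $\nu G^2\eta T$. We always have $\kappa^2\lambda\le G^2/3$. The left side is much smaller when $f$ has small oscillation, or when $\nabla f$ lies in directions of large positive curvature.

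**Limitations.** For non-convex models our bound still grows with $T$. The assumptions must hold on all of $\Theta$, and the batches must be independent rather than cyclic as in [1]. The constants are too large for numerical accounting, and we report no experiments. We do not determine the optimal power of $\log T$, which lies between $1/2$ and $5/2$.

## Appendix A: SGLD and Posterior Privacy

We keep the notation of Subsection IV-B, with $\eta=1$. In particular, $\|\nabla f\|\le2g$ on $\Theta$. Stopping times refer to the filtration $\mathcal F_k$ generated by $(B_j,\xi_j)_{j<k}$.

Let $H$ be $\frac12\nabla^2U^s_B$ at a point of $\Theta$, or its average along a segment. Its eigenvalues $t$ lie in $[-\frac1{8K},1]$, so $-t(1-t)\le\frac9{64K}$. Therefore

$$(I-H)^2+H^2\preceq\Big(1+\frac1{3K}\Big)I,\qquad (I-H)^2\preceq\Big(1+\frac1{2K}\Big)I-H.\tag{5}$$

Also $\|I-H\|\le1+\frac1{8K}$, and hence

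$$\|J_{i,k}\|\le e^{1/8}<1.14\qquad\text{whenever }k-i\le K.\tag{6}$$

For $i\le j\le k$, the definitions give

$$v_{i,k}=J_{j,k}v_{i,j}+v_{j,k}.\tag{7}$$

On a finite horizon, all the $J_{i,k}$ and $v_{i,k}$ are bounded deterministically. This justifies each differentiation under an expectation below.

### A. Proofs of Theorems IV.2 and IV.5

*Proof of Theorem IV.2.* Take $C=10^7$. The claim is empty unless $\mu<1$, and in that case $\tau\le1/50$. Lemma IV.4 gives $g+10\kappa\le3000(\tau N+g)$. So the parameter in Theorem IV.5 is at most the parameter in Theorem IV.2. Enlarging $\mu$ only weakens the conclusions. ∎

*Proof of Theorem IV.5.* Fix $x_0=\theta_0$, and let $T$ be as in Lemma IV.9. That lemma says that $\ln\ln(2/h(s))$ is $a$-Lipschitz in $s$. Hence

$$\ln\frac2{h(1)}\le e^a\ln\frac2{h(0)},\tag{8}$$

and the same holds with $0$ and $1$ exchanged.

To pass to the true projection, convolve it with a smooth probability density supported in the ball of radius $t$. Then take a convex combination with a fixed interior point of $\Theta$, giving that point weight $t$. The resulting maps are smooth and 1-Lipschitz, take values in $\operatorname{int}\Theta$, and converge locally uniformly to the projection as $t\to0$. The iterates converge almost surely, so (8) holds for the true projection.

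Let $P,Q$ be the laws of $x_T$ at $s=0,1$. Both have positive densities. Approximating indicators in $L^1(P+Q)$, we obtain from (8) that every event $E$ of positive probability satisfies

$$\ln\frac{P(E)}{Q(E)}\le\bar a\,\ln\frac2{P(E)},\qquad \bar a=e^a-1.$$

Let $Z=\ln(dP/dQ)$ and $t>0$. Taking $E=\{Z>t\}$ gives $P(Z>t)\le2e^{-t/\bar a}$. By symmetry,

$$P(Z<-t)\le Q(Z<-t)\le2e^{-t/\bar a}.$$

Now $a=208(g+10\kappa)N^{3/2}\le\mu/12$. For $1<\nu\le1/\mu$, we therefore have $\bar a\le2a$ and $\nu\bar a\le1/2$. The tail bounds give

$$\mathbb E_P\big[Z^2e^{\nu|Z|}\big]\le4\bar a^2\int_0^\infty t^2e^{-t/2}\,dt=64\bar a^2.$$

By Taylor's theorem,

$$e^{(\nu-1)Z}-1+(\nu-1)(e^{-Z}-1)\le\tfrac12\nu(\nu-1)Z^2e^{\nu|Z|}.$$

Since $\mathbb E_Pe^{-Z}=1$, it follows that

$$\mathrm D_\nu(P\|Q)\le32\nu\bar a^2\le128\nu a^2\le\nu\mu^2 .$$

The bound passes to $\theta_T=\Pi x_T$ by post-processing. It holds for every starting point, hence also for a random data-independent one. This proves part 2.

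For part 1, divide the run into $\lceil T/K\rceil$ windows of at most $K$ steps. Each window starts from the output of the previous one, so Proposition III.2 applies. ∎

### B. Posterior Sampling Privacy

*Proof of Lemma IV.4.* Let $\theta\ne\theta'$ be interior points. By symmetry, assume $\Gamma_D(\theta,\theta')\le1$. Parametrize the line through them by arc length $t$. The segment between them is an interval $I_0$ of length at most $\sqrt{4K/3}$.

First, the bound $\tau$ also applies to Gaussian factors supported on this line with variance at most $K$. To see this, give such a factor variance $\zeta$ in each orthogonal direction, and write a sample from it as $X=m+\Sigma^{1/2}\xi$. The total variation between the two local posteriors is

$$\frac12\,\mathbb E\left|\frac{\mathbf 1_\Theta e^{-U_D}(X)}{\mathbb E\,\mathbf 1_\Theta e^{-U_D}(X)}-\frac{\mathbf 1_\Theta e^{-U_{\hat D}}(X)}{\mathbb E\,\mathbf 1_\Theta e^{-U_{\hat D}}(X)}\right|.$$

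By Assumption IV.1, the numerators are at most $\exp(c+c\|\xi\|+\|\xi\|^2/8)$, with $c$ independent of $\zeta\le K$. The line meets $\partial\Theta$ in at most two points. So dominated convergence applies as $\zeta\to0$.

Let $F$ be the restriction of $U_D+\|\cdot\|^2/(2K)$ to the part of the line in $\Theta$. It is convex, and $F'$ increases by at most $1/|I_0|$ across $I_0$. Fix an interval $I\subseteq I_0$ with midpoint $t_0$, and put

$$\psi(t)=F(t)-F(t_0)-F'(t_0)(t-t_0).$$

Then $\psi\ge0$, and $\psi\le1/2$ on $I$. Choose the Gaussian factor with precision $1/K+1/|I|^2$ whose mean makes the posterior for $D$ equal to

$$\pi(t)\propto \mathbf 1_\Theta\exp\Big(-\psi(t)-\frac{(t-t_0)^2}{2|I|^2}\Big).$$

On $I$ we have

$$\pi\ge \frac{e^{-5/8}}{\sqrt{2\pi}\,|I|}\ge\frac1{5|I|}.$$

The posterior for $\hat D$ is $\pi e^{c_I-f}$ for some constant $c_I$. Hence

$$\frac1{|I|}\int_I\big|e^{c_I-f}-1\big|\,dt\le10\tau .$$

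If $\tau=0$, then $f$ is constant on $I_0$ and we are done. Otherwise put $u=50\tau\le1$. When $|y|>u$, we have $|e^y-1|\ge1-e^{-u}\ge0.63u$. By Markov's inequality, $|f-c_I|\le u$ outside a subset of $I$ of relative length less than $1/3$.

If $I'$ is a half of $I$, the exceptional sets of $I$ and $I'$ cannot cover $I'$. Therefore $|c_I-c_{I'}|\le2u$.

After at most $N$ halvings of $I_0$ towards $\theta$, we reach an interval $I$ of length at most one. There $|f(\theta)-c_I|\le u+2g$. Thus

$$|f(\theta)-c_{I_0}|\le3uN+2g.$$

The same holds at $\theta'$, and adding the two bounds proves the lemma. ∎

### C. Stochastic Gradient Langevin Dynamics Privacy

*Proof of Lemma IV.6.* Let $\Gamma=(1-s)\Gamma_D+s\Gamma_{\hat D}$. For interior points $\theta\ne\theta'$, cut the segment between them into $\lceil\Gamma(\theta,\theta')\rceil$ equal pieces. By convexity, each piece has $\Gamma\le1$, and hence $\min\{\Gamma_D,\Gamma_{\hat D}\}\le1$. Therefore

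$$|f(\theta)-f(\theta')|\le\kappa\big(\mathbf 1_{\theta\ne\theta'}+\Gamma(\theta,\theta')\big).\tag{9}$$

Run two copies $x_k,y_k$ of (4) with the same $s$ and the same batches, starting at distance $r$. Put

$$\rho_k=\|\Phi_k(\Pi x_k)-\Phi_k(\Pi y_k)\|\le\Big(1+\frac1{8K}\Big)\|x_k-y_k\|.$$

Realize the noise of step $k$ as a Brownian motion during $[k,k+1]$. For the second copy, reverse its component along the difference of the two means until the copies meet. After they meet, use the same noise for both.

Let $\chi$ be the meeting time. For $t\in(k,k+1]$ before $\chi$, the distance between the copies is $\rho_k+2(\omega_t-\omega_k)$, where $\omega$ is a standard one-dimensional Brownian motion.

Let $c_t=(1+\frac1{8K})^{-\lceil t\rceil}$, which is at least $e^{-1/8}$ for $t\le K$. Before $\chi$, the distance multiplied by $c_t$ is at most $r+2\int_0^tc\,d\omega$. This process is therefore positive up to time $t$ on the event $\chi>t$. The reflection principle gives, for $0<t\le K$,

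$$\Pr(\chi>t)\le\frac{e^{1/8}r}{\sqrt{2\pi t}}\le\frac r{2\sqrt t}.$$

Consequently,

$$\sum_{k=1}^{m-1}\Pr(x_k\ne y_k)\le\mathbb E\min\{\chi,m\}\le r\sqrt m.\tag{10}$$

Let $e_k=\mathbb E\|x_k-y_k\|^2$, and let $l_k$ be the expected length of $[k,k+1]\cap[0,\chi)$. Optional stopping gives $e_{k+1}=\mathbb E\rho_k^2+4l_k$. By (10), $\sum_{k<m}l_k\le r\sqrt m$, so

$$\max_{k\le m}e_k\le e^{1/4}(r^2+4r\sqrt m).$$

The second inequality in (5), averaged over the batch, gives

$$\mathbb E\rho_k^2\le(1+1/K)\,e_k-\tfrac12\,\mathbb E\,\Gamma(\Pi x_k,\Pi y_k).$$

Summing over $k<m\le K$ and telescoping,

$$\sum_{k<m}\mathbb E\,\Gamma(\Pi x_k,\Pi y_k)\le2(1+e^{1/4})(r^2+4r\sqrt m)\le5r^2+19r\sqrt m.\tag{11}$$

The term $k=0$ of $u_m$ changes by at most $2gr$ between the two copies. Applying (9)–(11) to the other terms yields

$$|u_m(x_0)-u_m(y_0)|\le2gr+\kappa(20r\sqrt m+5r^2).$$

Divide by $r$ and let $r\to0$. ∎

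*Proof of Lemma IV.7.* Taking suprema over all starting points and all stopping times $\sigma\le m$, define

$$R(m)^2=\sup\mathbb E\|v_{0,\sigma}\|^2,\qquad S(m)=\sup\Big|\mathbb E\sum_{k<\sigma}\langle v_{0,k},\nabla\bar f(x_k)\rangle\Big|.$$

Both are finite. We bound each in terms of the other.

Write $y=\Pi'(x_k)v_{0,k}$, so that $v_{0,k+1}=(I-H)y+d_k$ and $\|y\|\le\|v_{0,k}\|$. We have

$$-2\langle Hy,d_k\rangle\le\|Hy\|^2+\|d_k\|^2.$$

Together with the first inequality in (5), this gives

$$\|v_{0,k+1}\|^2\le\Big(1+\frac1{3K}\Big)\|v_{0,k}\|^2+2\langle y,d_k\rangle+2g^2 .$$

Since $\mathbb Ew_k=1$,

$$\mathbb E[2\langle y,d_k\rangle\mid\mathcal F_k]=-\langle v_{0,k},\nabla\bar f(x_k)\rangle.$$

Summing over $k<\sigma\le m\le K$ gives $R(m)^2\le\frac13R(m)^2+S(m)+2g^2m$. That is,

$$R(m)^2\le\tfrac32\big(S(m)+2g^2m\big).\tag{12}$$

Next let $\sigma\le2m\le K$. For $k\ge m$, use (7) to write $v_{0,k}=v_{m,k}+J_{m,k}v_{0,m}$. The sum defining $S(2m)$ splits into three parts.

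The terms with $k<m$ contribute at most $S(m)$ in absolute value. The terms involving $v_{m,k}$ also contribute at most $S(m)$, by the Markov property at time $m$. The third part is

$$\mathbb E\Big[\mathbf 1_{\sigma>m}\sum_{m\le k<\sigma}\langle J_{m,k}v_{0,m},\nabla\bar f(x_k)\rangle\Big].$$

Write the inner sum as the sum over $m\le k<2m$ minus the sum over $\sigma\le k<2m$. Recall that $\nabla u_j(x_0)=\mathbb E\sum_{k<j}J_{0,k}^\top\nabla\bar f(x_k)$. Conditioning at times $m$ and $\sigma$ respectively, the third part equals

$$\mathbb E\Big[\mathbf 1_{\sigma>m}\Big(\langle v_{0,m},\nabla u_m(x_m)\rangle-\langle J_{m,\sigma}v_{0,m},\nabla u_{2m-\sigma}(x_\sigma)\rangle\Big)\Big].$$

Lemma IV.6 and (6) now give

$$S(2m)\le2S(m)+2.14\,\Lambda\sqrt m\,R(m).\tag{13}$$

Put $q(m)=S(m)/m+2g^2$. By (12) and (13), $q(2m)\le q(m)+2\Lambda\sqrt{q(m)}$, and therefore

$$\sqrt{q(2m)}\le\sqrt{q(m)}+\Lambda.$$

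Since $S(1)=0$, we have $\sqrt{q(1)}\le\Lambda$. Hence $\sqrt{q(2^j)}\le N\Lambda$ for all $2^j\le K$.

For general $1\le m\le K$, choose $m\le2^j<2m$. Then $2^j\le K$, and (12) gives

$$R(m)^2\le R(2^j)^2\le3N^2\Lambda^2m\le M^2m.\qquad ∎$$

*Proof of Lemma IV.8.* First let $m\le K$. We claim that, for every integer $q\ge1$,

$$\Pr\big(\|v_{0,m}\|>10M\sqrt{mq}\big)\le4^{-q}.\tag{14}$$

For $q>m$, this follows from $\|v_{0,m}\|\le1.14\,gm$ and $g\le M/4$.

For $q\le m$, put $r=4M\sqrt{m/q}$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first $k>\sigma_i$ with $\|v_{\sigma_i,k}\|\ge r$. By the strong Markov property, Lemma IV.7 and Markov's inequality,

$$\Pr\big(\sigma_{i+1}-\sigma_i\le m/q\mid\mathcal F_{\sigma_i}\big)\le\frac{M^2m/q}{r^2}=\frac1{16}\qquad\text{on }\{\sigma_i<\infty\}.$$

If $\sigma_{2q}\le m$, at least $q$ of the first $2q$ gaps are at most $m/q$. This has probability at most $\binom{2q}q16^{-q}\le4^{-q}$.

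Otherwise, the times $\sigma_i$ cut $[0,m]$ into at most $2q$ pieces. By (7), $v_{0,m}$ is the sum of their contributions, transported to time $m$. Within a piece, the norm is below $r$ just before the last step, and that step adds a vector of norm at most $g$. By (6), each transported contribution has norm at most $1.14(r+g)$. Since $g\le r/16$, the total is at most $10M\sqrt{mq}$. This proves (14).

It follows that

$$\mathbb E\exp\Big(\frac{\|v_{0,m}\|^2}{200M^2m}\Big)\le\sum_{q\ge0}e^{(q+1)/2}4^{-q}<3,\tag{15}$$

which proves the lemma for $m\le K$.

In the contractive case, $\|A_k\|\le1-1/K$. Cut $[0,m]$ into blocks of length $K$, starting from the end; the earliest block may be shorter. Let $\zeta_0,\zeta_1,\dots$ be the vectors $v$ of these blocks. Then (7) gives $\|v_{0,m}\|\le\sum_ie^{-i}\|\zeta_i\|$.

Put $c=(1-e^{-1})^{-1}$. By Cauchy–Schwarz,

$$\|v_{0,m}\|^2\le c^2\sum_i\frac{e^{-i}}c\|\zeta_i\|^2 .$$

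The weights $e^{-i}/c$ sum to at most one, and $200c^2<512$. Jensen's inequality and (15) complete the proof. ∎

*Proof of Lemma IV.9.* We have $h'(s)=\mathbb E\langle\nabla\varphi(x_T),v_{0,T}\rangle$. The derivative of $x_T$ with respect to $\xi_k$ is $J_{k+1,T}$. So for every bounded vector $y$ determined by $\mathcal F_k$ and $B_k$, Gaussian integration by parts gives

$$\mathbb E\langle\nabla\varphi(x_T),J_{k+1,T}\,y\rangle=\mathbb E\big[\varphi(x_T)\langle y,\xi_k\rangle\big].\tag{16}$$

Let $j_*=\lfloor\log_2\min\{T,K\}\rfloor\le N-1$. Put $t_j=T-2^j+1$ for $0\le j\le j_*$, and $t_{j_*+1}=0$. With $\zeta_j=v_{t_{j+1},t_j}$, identity (7) gives

$$v_{0,T}=\sum_{j=0}^{j_*}J_{t_j,T}\,\zeta_j .$$

Since $\min\{t_j-t_{j+1},K\}\le2^j$, Lemma IV.8 shows that the variables

$$X_j=\frac{\|\zeta_j\|^2}{512M^22^j}$$

satisfy $\mathbb Ee^{X_j}\le3$.

Let $E_j=\{k:2^{j-1}<T-k\le2^j\}$. These sets are disjoint, $|E_j|\ge2^{j-1}$, and $k+1\ge t_j$ on $E_j$. For $k\in E_j$, put

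$$y_k=J_{t_j,k+1}\,\zeta_j/|E_j|,$$

and put $y_k=0$ for all other $k$. Each $y_k$ is determined by $\mathcal F_k$ and $B_k$, and $\sum_kJ_{k+1,T}\,y_k=v_{0,T}$. By (16),

$$h'(s)=\mathbb E[\varphi(x_T)\,Y],\qquad Y=\sum_k\langle y_k,\xi_k\rangle .$$

Let $V=\sum_k\|y_k\|^2$. By (6), $V\le2.6\sum_j\|\zeta_j\|^2/2^j$. Since $a^2=2704M^2N$, we get $2V/a^2\le\frac1N\sum_jX_j$. There are at most $N$ terms, so Jensen's inequality gives $\mathbb Ee^{2V/a^2}\le3$.

By successive conditioning, $\exp(\pm2Y/a-2V/a^2)$ has expectation one. Cauchy–Schwarz then gives

$$\mathbb Ee^{\pm Y/a}\le\big(\mathbb Ee^{2V/a^2}\big)^{1/2}<2 .$$

Finally, apply Jensen's inequality under the probability measure with density $\varphi(x_T)/h(s)$:

$$\pm\frac{h'(s)}{a\,h(s)}\le\ln\frac{\mathbb E[\varphi(x_T)e^{\pm Y/a}]}{h(s)}\le\ln\frac2{h(s)}.\qquad ∎$$

## Appendix B: The Logarithmic Lower Bound

*Proof of Theorem IV.10.* Take $\eta=n=b=1$ and $\Theta=\mathbb R^{L+1}$, with coordinates $(c,y_0,\dots,y_{L-1})$. Let $\alpha_j=2^{-j-1}$, and take the prior proportional to $e^{-F}$, where

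$$F=\tfrac12c^2+\sum_j\alpha_jy_j^2 .$$

Partition the steps $0,\dots,T-1$ into the sets $I_j=\{k:2^j\le T-k<2^{j+1}\}$. Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ with disjoint compact supports such that $\chi_j(2^{-k})=1$ for $k\in I_j$.

There are two possible records. One has loss $0$, and the other has loss

$$f=\gamma\sum_j\sqrt{\alpha_j}\;\chi_j(c/A^2)\,A\sin(y_j/A),$$

where $A$ is large.

As $A\to\infty$, both $\partial_cf$ and $\nabla^2f$ are $O(1/A)$ uniformly on $\mathbb R^{L+1}$. Thus $F$ and $F+f$ are convex with Hessians at most $2I$ for large $A$. At each point at most one $\chi_j$ is non-zero, so $g\le\gamma$ and

$$\nabla f^\top(\nabla^2F)^{-1}\nabla f\le\gamma^2/2+o(1).$$

In the linear coordinates where $\nabla^2F=I$, both potentials are $(1-o(1))$-strongly convex, and $f$ is $(\gamma/\sqrt2+o(1))$-Lipschitz. A Gaussian factor only increases the convexity. By Proposition III.3, all these posteriors are $\gamma$-GDP once $A$ is large.

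Start SGLD at $c=A^2$ and $y=0$, and let $A\to\infty$ with the noises fixed. By induction on $k$, under either record, the value of $c/A^2$ at step $k$ tends to $2^{-k}$. The coordinates $y_j$ tend to the solutions of the independent recursions

$$y_j\leftarrow(1-\alpha_j)y_j+\xi_{k,j}\qquad\text{and}\qquad y_j\leftarrow(1-\alpha_j)y_j-\tfrac12\gamma\sqrt{\alpha_j}\,\mathbf 1_{k\in I_j}+\xi_{k,j},$$

for the first and second record respectively.

At step $T$, these are Gaussians with a common variance of at most $1/\alpha_j$. The set $I_j$ has $1/(2\alpha_j)$ elements. The shift made at each of them is later multiplied by at least $(1-\alpha_j)^{1/\alpha_j-1}\ge1/e$. The two means therefore differ by at least $\gamma/(4e\sqrt{\alpha_j})$, which is at least $\gamma/(4e)$ standard deviations.

Across the $L$ coordinates, the separation is at least $\gamma\sqrt L/(4e)>\gamma\sqrt L/11$. Total variation is lower semicontinuous under weak convergence. So for large $A$, the two laws of $\theta_T$ are further apart in total variation than $\mathcal N(0,1)$ and $\mathcal N(\gamma\sqrt L/11,1)$. ∎
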